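# A SHORT PROOF OF THE ARGYROS–HILOUT THEOREM ON NEWTON'S METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and Hilout used a family of recurrent functions to prove a semilocal convergence theorem for Newton's method in Banach spaces. Their theorem assumes center-Lipschitz conditions on the first two Fréchet derivatives and a sufficiently small first step. We prove it, with all its error bounds and uniqueness assertions, without recurrent functions. The majorizing sequence is controlled by one identity and a short induction. Two of the three original restrictions on the first step turn out to follow from the third.

**MSC 2020.** 65J15, 47J25, 49M15.

**Keywords.** Newton's method, Banach space, semilocal convergence, majorizing sequence, center-Lipschitz condition.

## 1. INTRODUCTION

Let $\mathcal X$ and $\mathcal Y$ be Banach spaces, let $\mathcal D\subseteq\mathcal X$ be open and convex, and let $F:\mathcal D\to\mathcal Y$ be twice Fréchet differentiable. We seek a solution $x^\star$ of

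$$F(x)=0 \tag{1.1}$$

as the limit of the Newton iterates

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0),\quad x_0\in\mathcal D. \tag{1.2}$$

Let $\eta$ be a bound for $\|x_1-x_0\|$. If $F'(x_0)^{-1}F'$ has Lipschitz constant $d$ on a suitable ball, Kantorovich's theorem [10] gives convergence when $d\eta\le\frac12$. Short proofs are due to Ortega [11] and to Ferreira and Svaiter [7]; see also Argyros and Ren [4]. When a center-Lipschitz constant $b\le d$ at $x_0$ is taken into account, Argyros and Hilout replace Kantorovich's condition by

$$\left(d+4b+\sqrt{d^2+8bd}\,\right)\eta\le4 \tag{1.3}$$

(see [3, (1.8)]). Lipschitz and center-Lipschitz conditions on $F''$ were used by Huang [9] and Gutiérrez [8], respectively. Further criteria involving $F''$ appear in [2] and [6].

The main result of [3], Theorem 3 there, combines center-Lipschitz conditions on $F'$ and $F''$. Its difficulty lies in the convergence of a scalar majorizing sequence. In [3], this is reduced to infinitely many polynomial inequalities $f_m(\delta/2)\le0$. These are settled by deriving a recurrence for the $f_m$, checking the sign of a second family $g_m$, and passing to a limit function $f_\infty$. The first step of the induction needs a further polynomial. We know of no other proof of this theorem.

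The proof below simplifies this argument in three ways.

(a) The functions $f_m$, $g_m$ and $f_\infty$ are not needed. In the quotient of two consecutive increments, a geometric upper bound for the numerator cancels against a geometric lower bound for the denominator.

(b) The first step needs no separate estimate, and only one of the three restrictions on $\eta$ in [3] is used.

(c) The induction on nested balls in [3] is omitted, and one estimate gives both uniqueness assertions.

Several ingredients are not new. Majorizing sequences are classical [10], [11]. Bounding their increments by a geometric progression, under a center-Lipschitz condition, goes back at least to Argyros [1]. The sequence and the ratio used here are those of [3]. A cancellation related to (a) occurs for Kantorovich's quadratic in [7, Corollary 4]. The passage from the scalar sequence to the operator is the standard one, as in [3]. Our contribution is the direct proof of Lemma 1 and the reduction of the hypotheses in Proposition 3.

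We write $U(x_0,r)$ and $\overline U(x_0,r)$ for the open and closed balls. Two textbook facts are used.

*Banach's lemma* [10]. If $A$ is a bounded linear operator on $\mathcal X$ and $\|I-A\|\le\kappa<1$, then $A$ is invertible and $\|A^{-1}\|\le(1-\kappa)^{-1}$.

*The mean value inequality* [5]. If $u:[0,1]\to\mathcal X$ and $\psi:[0,1]\to\mathbb R$ are differentiable and $\|u'\|\le\psi'$, then $\|u(\theta)-u(0)\|\le\psi(\theta)-\psi(0)$ for $0\le\theta\le1$.

## 2. SEMILOCAL CONVERGENCE OF NEWTON'S METHOD

Fix $a,b,c,\eta>0$. Let $q$ be the unique positive root of

$$g(s)=2bs^2+cs-(c+a\eta). \tag{2.1}$$

In the notation of [3], $q=\delta/2$. (The term $a\eta$ is misprinted as $an$ in [3, (2.1)].) Our only restriction on the constants is

$$b\eta\le1-q. \tag{2.2}$$

This is the condition $\eta\le\delta_3$ of [3], so it is part of the hypothesis $\eta\le\min\{\delta_1,\delta_2,\delta_3\}$ made there. It implies $q<1$, and we put

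$$T=\frac{\eta}{1-q},$$

which is the number $t^{\star\star}$ of [3].

The majorizing sequence is defined by $t_0=0$, $t_{n+1}=t_n+s_n$ and

$$s_0=\eta,\qquad s_{n+1}=\frac{c+a\left(t_n+\frac13s_n\right)}{2(1-bt_{n+1})}\,s_n^2\qquad(n\ge0). \tag{2.3}$$

This is the recursion [3, (2.12)], written in terms of increments.

**Lemma 1.** *Under (2.2), the sequence $\{t_n\}$ is well defined and increases to a limit $t^\star<T\le1/b$. For all $n\ge0$,*

$$0<s_{n+1}<qs_n\le\eta q^{n+1},\qquad t^\star-t_n<Tq^n. \tag{2.4}$$

*Proof.* The equation $g(q)=0$ reads $2bq^2=(1-q)c+a\eta=(1-q)(c+aT)$. Multiplying by $T$ and using (2.2), we get

$$bT\le1,\qquad (c+aT)\eta=2q^2\,bT\le2q^2. \tag{2.5}$$

Suppose that $0<s_k\le\eta q^k$ for $k\le n$, as is the case for $n=0$. Summation gives $t_{n+1}\le(1-q^{n+1})T$. Hence $t_n+\frac13s_n<T$ and $1-bt_{n+1}\ge q^{n+1}$. So $s_{n+1}$ is defined, and

$$0<\frac{s_{n+1}}{s_n}<\frac{(c+aT)\,\eta q^n}{2q^{n+1}}\le q.$$

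This closes the induction. Since $s_k<\eta q^k$ for $k\ge1$, we obtain $t^\star-t_n=\sum_{k\ge n}s_k<Tq^n$. The case $n=0$ is $t^\star<T$. □

The next statement contains Theorem 3 of [3].

**Theorem 2.** *Let $F:\mathcal D\subseteq\mathcal X\to\mathcal Y$ be twice Fréchet differentiable on the open convex set $\mathcal D$. Let $x_0\in\mathcal D$ be a point at which $F'(x_0)$ has a bounded inverse. Suppose that $a,b,c,\eta>0$ satisfy (2.2), that $\overline U(x_0,t^\star)\subseteq\mathcal D$, and that for all $x\in\mathcal D$*

$$\|F'(x_0)^{-1}F(x_0)\|\le\eta,\qquad\|F'(x_0)^{-1}F''(x_0)\|\le c, \tag{2.6}$$

$$\|F'(x_0)^{-1}[F'(x)-F'(x_0)]\|\le b\|x-x_0\|, \tag{2.7}$$

$$\|F'(x_0)^{-1}[F''(x)-F''(x_0)]\|\le a\|x-x_0\|. \tag{2.8}$$

*Then the iterates (1.2) are well defined, lie in $\overline U(x_0,t^\star)$, and converge to a solution $x^\star\in\overline U(x_0,t^\star)$ of (1.1). For all $n\ge0$,*

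$$\begin{aligned}
\|x_{n+2}-x_{n+1}\|&\le\frac{a\left(\frac16\|x_{n+1}-x_n\|+\frac12\|x_n-x_0\|\right)+\frac c2}{1-b\|x_{n+1}-x_0\|}\,\|x_{n+1}-x_n\|^2\\
&\le\frac{a\left(\frac16s_n+\frac12t_n\right)+\frac c2}{1-bt_{n+1}}\,s_n^2=t_{n+2}-t_{n+1}
\end{aligned} \tag{2.9}$$

*and*

$$\|x_n-x^\star\|\le t^\star-t_n. \tag{2.10}$$

*Any other solution $y\in\mathcal D$ satisfies*

$$\|y-x_0\|\ge\frac2b-t^\star>t^\star. \tag{2.11}$$

*In particular, (1.1) has no solution other than $x^\star$ in $\overline U(x_0,t^\star)$, nor in any ball $U(x_0,R)\subseteq\mathcal D$ with $b(t^\star+R)\le2$.*

*Proof.* Replacing $F$ by $F'(x_0)^{-1}F$ changes neither the solutions nor the iterates. We may therefore assume $\mathcal Y=\mathcal X$ and $F'(x_0)=I$.

For $x,x+h\in\mathcal D$, let $u(\theta)=F(x+\theta h)-F(x)-\theta F'(x)h$. Then $u(0)=u'(0)=0$. By (2.6) and (2.8),

$$\|u''(\theta)\|\le\bigl(c+a\|x-x_0\|+a\theta\|h\|\bigr)\|h\|^2 .$$

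Applying the mean value inequality to $u'$ and then to $u$ gives

$$\|F(x+h)-F(x)-F'(x)h\|\le\left(\tfrac a6\|h\|+\tfrac a2\|x-x_0\|+\tfrac c2\right)\|h\|^2. \tag{2.12}$$

*Convergence.* Suppose that $x_0,\dots,x_{n+1}$ are defined and $\|x_{k+1}-x_k\|\le s_k$ for $k\le n$. For $n=0$ this holds by (2.6). Then $\|x_k-x_0\|\le t_k<t^\star<1/b$ for $k\le n+1$, so these points lie in $\mathcal D$. By (2.7) and Banach's lemma, $F'(x_{n+1})$ is invertible, and

$$\|x_{n+2}-x_{n+1}\|\le\frac{\|F(x_{n+1})\|}{1-b\|x_{n+1}-x_0\|}.$$

For $x=x_n$ and $h=x_{n+1}-x_n$, the left side of (2.12) equals $\|F(x_{n+1})\|$, by (1.2). This gives the first inequality in (2.9). The second follows from the induction hypothesis. Thus $\|x_{n+2}-x_{n+1}\|\le s_{n+1}$, and the induction continues.

It follows that $\|x_m-x_n\|\le t_m-t_n$ for $m\ge n$. Hence $\{x_n\}$ converges to a point $x^\star\in\overline U(x_0,t^\star)$ satisfying (2.10). The same use of (2.12) shows that $F(x_{n+1})\to0$, so $F(x^\star)=0$.

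*Uniqueness.* Let $y\in\mathcal D$ be a solution with $y\ne x^\star$. Put $z_\theta=(1-\theta)x^\star+\theta y$ and $w(\theta)=z_\theta-F(z_\theta)$. By (2.7),

$$\|w'(\theta)\|\le b\bigl((1-\theta)t^\star+\theta\|y-x_0\|\bigr)\|y-x^\star\|.$$

The mean value inequality gives

$$\|y-x^\star\|=\|w(1)-w(0)\|\le\tfrac b2\bigl(t^\star+\|y-x_0\|\bigr)\|y-x^\star\|.$$

Dividing by $\|y-x^\star\|$ and recalling that $bt^\star<1$, we obtain (2.11). □

The proof of the theorem is now complete. It remains to compare (2.2) with the conditions of [3]. There $\delta_1=2b/a$, $\delta_3=(1-q)/b$, and $\delta_2$ is the positive root of

$$p(s)=\tfrac a3s^2+(c+2qb)s-2q.$$

**Proposition 3.** *Let $a,b,c,\eta>0$ and put $d=c+a/b$. The following are equivalent:*

(i) *condition (2.2);*

(ii) *the hypothesis of [3, Lemma 1], namely $\eta<\delta_1$, $\eta\le\delta_2$ and $\eta\le\delta_3$;*

(iii) *$b\eta<1$ and $d\eta\le2(1-b\eta)^2$;*

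(iv) *condition (1.3), with this value of $d$.*

*Proof.* Condition (i) is part of (ii). Conversely, (i) gives $q<1$. Since $g$ is strictly increasing on $[0,\infty)$, we get $2b-a\eta=g(1)>0$, that is, $\eta<\delta_1$. The inequality $s_1<qs_0$ of Lemma 1 is $p(\eta)<0$, so $\eta<\delta_2$. Thus (i) and (ii) are equivalent.

Next, (i) holds exactly when $1-b\eta>0$ and $g(1-b\eta)\ge0$. This is (iii), because

$$g(1-b\eta)=b\left[2(1-b\eta)^2-d\eta\right].$$

Finally, the quadratic $2(1-bs)^2-ds$ is positive at $s=0$ and negative at $s=1/b$. So (iii) says that $\eta$ is at most its smaller root, which is $4/\bigl(d+4b+\sqrt{d^2+8bd}\,\bigr)$. This is (iv). □

**Remark 4.** The induction in Lemma 1 uses only the two inequalities in (2.5). It therefore also covers the second sequence $\{v_n\}$ of [3], defined in [3, (2.39)] by replacing the factor $1-bt_{n+1}$ with $1-cv_{n+1}-\frac a2v_{n+1}^2$.

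For this sequence, let $q$ be the positive root of $2cs^2+cs-(c+a\eta)$, and assume

$$\eta\le\frac{2(1-q)}{c+\sqrt{c^2+2a}}.$$

Put $T=\eta/(1-q)$ and $b=c+\frac a2T$. The assumption says that $bT\le1$, and so $(c+aT)\eta=2q^2cT\le2q^2$. Moreover, $1-cv-\frac a2v^2\ge1-bv$ for $0\le v\le T$. Hence the proof of Lemma 1 applies, and (2.4) holds for $\{v_n\}$. □

**Example 5.** Take the data of [3, Example 9]: $a=b=2$, $c=1.9$ and $\eta=0.21$. Then $d=2.9$, and condition (iii) reads

$$0.42<1,\qquad 0.609\le0.6728.$$

The hypothesis is thus verified without computing $q$, $\delta_1$, $\delta_2$ or $\delta_3$. By (iv), for these $a,b,c$ it holds exactly when $0<\eta\le4/(10.9+\sqrt{54.81})=0.2185\ldots$ □

## REFERENCES

[1] I.K. Argyros, *On the Newton–Kantorovich hypothesis for solving equations*, J. Comput. Appl. Math., **169** (2004), pp. 315–332.

[2] I.K. Argyros and S. George, *Modification of the Kantorovich-type conditions for Newton's method involving twice Fréchet differentiable operators*, Asian-Eur. J. Math., **6** (2013).

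[3] I.K. Argyros and S. Hilout, *On Newton's method using recurrent functions under hypotheses up to the second Fréchet derivative*, Rev. Anal. Numér. Théor. Approx., **41** (2012) no. 2, pp. 99–113.

[4] I.K. Argyros and H. Ren, *A simplified proof of the Kantorovich theorem for solving equations using telescopic series*, J. Numer. Anal. Approx. Theory, **44** (2015) no. 2.

[5] H. Cartan, *Differential Calculus*, Hermann, Paris, 1971.

[6] J.A. Ezquerro, D. González and M.Á. Hernández, *A general semilocal convergence result for Newton's method under centered conditions for the second derivative*, ESAIM Math. Model. Numer. Anal., **47** (2013) no. 1, pp. 149–167.

[7] O.P. Ferreira and B.F. Svaiter, *Kantorovich's theorem on Newton's method*, arXiv:1209.5704.

[8] J.M. Gutiérrez, *A new semilocal convergence theorem for Newton's method*, J. Comput. Appl. Math., **79** (1997), pp. 131–145.

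[9] Z. Huang, *A note on the Kantorovich theorem for Newton iteration*, J. Comput. Appl. Math., **47** (1993), pp. 211–217.

[10] L.V. Kantorovich and G.P. Akilov, *Functional Analysis*, Pergamon Press, Oxford, 1982.

[11] J.M. Ortega, *The Newton–Kantorovich theorem*, Amer. Math. Monthly, **75** (1968) no. 6, pp. 658–660.
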